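# Boosting with Small Weights using Branching Programs

Claude

*Autonomous unpublished manuscript*

The branching program booster of Mansour and McAllester never reweights an example. It only gives its weak learner subsets of the training set. We ask how much weights are worth. Suppose the weak learner reduces the index by a fraction $\gamma$ on any sample in which each example is repeated at most $M$ times. We show that the number of calls needed to reach training error $\varepsilon$ is

$$\Theta\left(\frac{\ln(1/\varepsilon)}{\gamma}+\frac{\ln^2(1/\varepsilon)}{\gamma\,\ln(1+M^2\sqrt\gamma)}\right).$$

The lower bound allows any rule for combining the predicates, and the upper bound is attained by growing a branching program. Without weights, an error that decays exponentially in the square root of the size is therefore the best any booster can guarantee. We also show that, under the same hypothesis, branching programs can be exponentially smaller than every weighted vote of decision trees.

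## 1. INTRODUCTION

A weak learner can be measured by the fraction $\gamma$ by which its predicates reduce the index function $2\sqrt{q(1-q)}$. An advantage of $\delta$ over random guessing gives $\gamma=\Omega(\delta^2)$ [KM99]. The confidence-rated form of AdaBoost reaches training error $\varepsilon$ with $O(\gamma^{-1}\ln(1/\varepsilon))$ predicates [SS99]. Mansour and McAllester [MM02] instead grow a branching program, merging nodes with similar label frequencies. For small $\varepsilon$ their program has $O(\gamma^{-2}\ln^2(1/\varepsilon))$ nodes, and they ask whether this can be improved.

The comparison hides a difference in assumptions. AdaBoost needs a good predicate for every weighting of the training set, while the branching program needs one only for every subset. The second requirement is strictly weaker. Let $000$ and $111$ be positive, let $100$, $010$ and $001$ be negative, and take the three coordinates as predicates. On every subset containing both labels, some coordinate has frequencies on the two labels that differ by at least $1/6$. If we take all five examples and count $000$ twice, every coordinate becomes useless. No weighted vote of the coordinates fits these examples, but a branching program does.

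This suggests treating the size of the weights as a resource. We let a booster repeat each example up to $M$ times, and ask how many calls it needs. Our main result is the formula in the abstract, with absolute constants, for all $M\ge1$, $\gamma\le 1/800$ and $\varepsilon\le1/8$.

For $M=1$ the answer is $\Theta(\gamma^{-3/2}\ln^2(1/\varepsilon))$. So the method of [MM02], with coarser buckets, is optimal among all unweighted boosters, even those that pick subsets by looking at the labels. For constant $\varepsilon$ the number of calls falls as $1/M^2$, and reaches that of AdaBoost at $M\approx\gamma^{-1/4}$. Direct rounding of real weights would suggest $\gamma^{-1/2}$. The saving comes from the fact that only ratios of weights matter, and there are about $M^2$ of them. For small $\varepsilon$, matching AdaBoost takes weights polynomial in $1/\varepsilon$.

We prove two further lower bounds, for learners that may search the whole class of predicates. First, every classifier may need $\Omega(\gamma^{-1}\ln^2(1/\varepsilon))$ predicates when $M=1$. For fixed small $\gamma$ this answers the question of [MM02], under the hypothesis of their theorem and for unrestricted branching programs. Second, their exponential gap between branching programs and decision trees persists against weighted votes of trees.

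These results concern training error, and the lower bounds use rich classes of predicates. When the class is small and no example carries much weight, a random subset imitates the weights, as in Impagliazzo's passage from hard-core measures to hard-core sets [Imp95]. We determine what happens when no such assumption is made.

The closest algorithms are the later branching program boosters [KS05, LS05, LS08]. Long and Servedio [LS08] lower the number of calls to order $\delta^{-3}$, up to logarithmic factors, so the case $M=1$ of our upper bound is only a refinement of known results. Takimoto, Koya and Maruoka [TKM04] combine merging with real weights. The first term of our formula corresponds to Freund's lower bound [Fre95], and Alon et al. [AGHM21] study the number of calls under arbitrary combining rules. Both allow arbitrary weights. Smooth boosting [Ser03] limits the largest weight, but not how small or how finely graded the others are. We know of no earlier lower bound that depends on $M$.

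Section 2 gives the definitions. Section 3 presents the algorithm, and Section 4 the matching lower bound. Section 5 treats fixed classes of predicates, and Section 6 lists what remains open.

## 2. PRELIMINARIES

### 2.1. Learning Model

A training set $S$ is a finite set of distinct examples, each labeled positive or negative. An *$M$-sample* is a weight function $W:S\to\{0,1,\dots,M\}$, so a $1$-sample is a subset of $S$. The *masses* $(a,b)$ of $W$ are the total weights of its positive and negative examples, divided by $|S|$. Its *log-odds* is $\ln(a/b)$.

A classifier *uses* the predicates $h_1,\dots,h_s$ if it is a function of their values. Its training error is the fraction of $S$ that it mislabels. We write $L=\ln(1/\varepsilon)$. All constants hidden by asymptotic notation are absolute.

### 2.2. Branching Programs and Forests

A branching program is a rooted directed acyclic graph. Each internal node tests a predicate and has one outgoing edge for each outcome, and each leaf has a label. A *forest* is a collection of decision trees with arbitrary real numbers at the leaves. It labels an example positive when the numbers that the example reaches have positive sum. In both cases the size is the total number of nodes.

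### 2.3. Weak Index Reduction with Bounded Weights

The *index* of a sample with masses $(a,b)$ is $I(W)=2\sqrt{ab}$. A predicate $h$ divides $W$ into parts $W^0$ and $W^1$. We call $h$ a *$\gamma$-split* of $W$ if
$$I(W^0)+I(W^1)\le(1-\gamma)I(W).$$

**Definition 1.** A class $\mathscr H$ satisfies the *$(\gamma,M)$-hypothesis* on $S$ if it contains a $\gamma$-split of every $M$-sample. A *$(\gamma,M)$-weak learner* is a procedure that returns a $\gamma$-split of any $M$-sample it is given.

With samples taken to be sets, as in [MM02], the case $M=1$ is their $\gamma$-weak index reduction hypothesis. A sample that lacks one of the labels has index zero, and every predicate is a $\gamma$-split of it. We therefore consider only samples containing both labels when verifying the hypothesis. We need two standard facts.

**Lemma 2.1.** *Let $h$ be true on a fraction $p$ of the positive weight of $W$ and a fraction $q$ of the negative weight. If $2\gamma\le(\sqrt p-\sqrt q)^2$ or $2\gamma\le(p-q)^2$, then $h$ is a $\gamma$-split of $W$.*

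*Proof.* Splitting multiplies the index by $B=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. We have $2(1-B)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Writing $p=\cos^2\alpha$ and $q=\cos^2\beta$ with $\alpha,\beta\in[0,\pi/2]$, we also have $(p-q)^2\le\sin^2(\alpha-\beta)=1-B^2\le2(1-B)$. ∎

**Lemma 2.2.** *For samples $W_i$ with disjoint supports, $\sum_iI(W_i)\le I(\sum_iW_i)$. If all their log-odds lie within $t$ of some number $x$, then $I(\sum_iW_i)\le e^{t^2/8}\sum_iI(W_i)$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, the inequality of the means gives
$$I\Big(\sum_iW_i\Big)\le\sum_i\big(a_ie^{-x/2}+b_ie^{x/2}\big)=\sum_iI(W_i)\cosh\frac{\ln(a_i/b_i)-x}{2},$$
and $\cosh(t/2)\le e^{t^2/8}$. ∎

## 3. A BOOSTING ALGORITHM USING SMALL WEIGHTS

Let $\eta=\sqrt\gamma$. A subset with masses $(a,b)$ is *settled* if $\min(a,b)\le(\varepsilon/2)\max(a,b)$. Otherwise its *bucket* is an integer nearest to $\eta^{-1}\ln(a/b)$. Buckets lie between $-w$ and $w$, where $w=\lceil\eta^{-1}\ln(2/\varepsilon)\rceil$.

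The program has two sinks, one for each label, and at most one *open leaf* for each bucket. Let $S_i$ be the set of examples reaching the open leaf of bucket $i$, or the empty set if there is none. As in [MM02], merging preserves the following property.

**Bucket Invariant:** The log-odds of each nonempty $S_i$ is within $\eta/2$ of $i\eta$.

We measure progress by a piecewise linear version of the index,
$$J(W)=\inf_{i\in\mathbb Z}\big(ae^{-i\eta/2}+be^{i\eta/2}\big).$$
The calculation in Lemma 2.2 shows that $I\le J\le e^{\gamma/32}I$, and that for an unsettled set the infimum is attained at its bucket. Hence $J$ is additive when sets in one bucket are merged. Since $J$ is an infimum of linear functions, splitting never increases its total.

Weights are used to shift the log-odds of several leaves to a common value, so that one call serves all of them.

**Definition 2.** A *weight table* is a finite set $\Sigma$ of integers with a pair $(u_\sigma,v_\sigma)\in\{1,\dots,M\}^2$ for each $\sigma\in\Sigma$. We require that $\sigma\eta\le\ln(u_\sigma/v_\sigma)<(\sigma+1)\eta$, and that the numbers $\omega_\sigma=\sqrt{u_\sigma v_\sigma}$ lie within a factor $2$ of one another.

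**Algorithm.**

1. If $S$ is settled, output its majority label. Otherwise make the root the open leaf of its bucket.
2. While $\sum_iJ(S_i)>\varepsilon$, do the following.
   - (a) Choose an integer $\tau$ maximizing $\sum_{\sigma\in\Sigma}J(S_{\tau-\sigma})$, and select the open leaves of the buckets $\tau-\sigma$.
   - (b) Give weight $u_\sigma$ to the positive examples of $S_{\tau-\sigma}$, weight $v_\sigma$ to its negative examples, and weight $0$ to examples outside the selected leaves. Obtain a $\gamma$-split $h$ of this sample.
   - (c) Turn all selected leaves into internal nodes testing $h$.
   - (d) For each new edge, consider the examples that follow it. If they form a settled set, direct the edge to the sink of their majority label. Otherwise direct it to the open leaf of their bucket, creating one if necessary.
3. Label each open leaf by its majority label.

New edges point only to current leaves, so the graph stays acyclic. We first construct a large weight table.

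**Lemma 3.1.** *There is a weight table with $|\Sigma|=\Omega(\eta^{-1}\ln(1+\eta M^2))$ and $\max\Sigma-\min\Sigma=O(|\Sigma|+1/\eta)$.*

*Proof.* Let $U,V\ge1$ be powers of two. The fraction of integers in $[U,2U)$ divisible by a prime $p$ is at most $\min(1/2,2/p)$. So the fraction of pairs in $[U,2U)\times[V,2V)$ that are not coprime is at most
$$\tfrac14+\tfrac14+4\sum_{p\ge5}p^{-2}<\tfrac78,$$
the sum over primes being $0.091\ldots$. For two distinct coprime pairs, $uv'$ and $u'v$ are distinct integers below $4UV$. Their values of $\ln(u/v)$ therefore differ by more than $1/(4UV)$.

Let $\nu$ be the largest integer with $2^{\nu+1}-1\le M$, so that $M^2<16\cdot4^\nu$. Put
$$k_0=\min(2\nu,\lfloor\log_2(1/\eta)\rfloor),\qquad k=\max(\nu,k_0),\qquad r=2\nu-k+1.$$
For each of the $r$ integers $j\in[k-\nu,\nu]$, consider the box $[2^j,2^{j+1})\times[2^{k-j},2^{k-j+1})$. Its integer points satisfy $u,v\le M$ and $2^k\le uv<2^{k+2}$.

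Choose powers of two $U\le2^j$ and $V\le2^{k-j}$ with $UV=2^{k_0}$. Multiply the two coordinates of the coprime pairs above by $2^j/U$ and $2^{k-j}/V$. This gives at least $2^{k_0}/8$ points of the box whose log-ratios differ pairwise by more than $\eta/4$.

The log-ratios of the $r$ boxes lie in consecutive disjoint intervals of length $\ln4$. Hence each interval $[\sigma\eta,(\sigma+1)\eta)$ contains at most eight of the chosen log-ratios. Keeping one pair for each occupied interval gives a table with $|\Sigma|\ge r2^{k_0}/64$ and diameter $O(r/\eta)$.

If $k_0=2\nu$, then $r=1$ and $|\Sigma|=\Omega(M^2)$, while $M^2\ge\eta^{-1}\ln(1+\eta M^2)$. Otherwise $2^{k_0}>1/(2\eta)$, so $|\Sigma|=\Omega(r/\eta)$. In this case $r\ge1+(2\nu-k_0)/2$, which gives $\eta M^2<2^{2r+2}$ and hence $\ln(1+\eta M^2)=O(r)$. Both claims follow in either case. ∎

**Lemma 3.2.** *With this table, each iteration reduces $\sum_iJ(S_i)$ by a fraction $\Omega(\gamma|\Sigma|/(w+|\Sigma|))$.*

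*Proof.* Write $J_\sigma=J(S_{\tau-\sigma})$, and let $J'_\sigma\le J_\sigma$ be the total of $J$ over its two parts. Weighting multiplies the index of any subset of $S_{\tau-\sigma}$ by $\omega_\sigma$. It also moves the log-odds of each selected leaf to within $\eta$ of $(\tau+\frac12)\eta$. If $W$ is the weighted sample, Lemma 2.2 gives
$$\begin{aligned}
\sum_\sigma\omega_\sigma J'_\sigma&\le e^{\gamma/32}\big(I(W^0)+I(W^1)\big)\\
&\le e^{\gamma/32}(1-\gamma)\,I(W)\\
&\le e^{\gamma/32}(1-\gamma)e^{\gamma/8}\sum_\sigma\omega_\sigma J_\sigma
\;\le\;\Big(1-\frac\gamma2\Big)\sum_\sigma\omega_\sigma J_\sigma .
\end{aligned}$$
The differences $J_\sigma-J'_\sigma$ are nonnegative and the $\omega_\sigma$ are within a factor $2$ of one another. Therefore $\sum_\sigma(J_\sigma-J'_\sigma)\ge(\gamma/4)\sum_\sigma J_\sigma$. Step (d) does not increase the total.

Summed over all $\tau$, the quantity in step (a) equals $|\Sigma|\sum_iJ(S_i)$. It is nonzero for at most $2w+1+\max\Sigma-\min\Sigma=O(w+|\Sigma|)$ values of $\tau$. So the selected leaves hold a fraction $\Omega(|\Sigma|/(w+|\Sigma|))$ of the total. ∎

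Initially $J(S)\le1$, so there are $O(\gamma^{-1}L(1+w/|\Sigma|))$ iterations. Each creates at most $\min(|\Sigma|,2w+1)$ internal nodes, for a total of $O(wL/\gamma)$. The sinks contribute error at most $\varepsilon/2$. So do the open leaves, because $\min(a,b)\le J/2$. Since $w=O(L/\eta)$, we obtain the upper bound.

**Theorem 3.3.** *Let $0<\gamma\le1$ and $\varepsilon\le1/2$. Given any $(\gamma,M)$-weak learner, the algorithm builds a branching program of size $O(\gamma^{-3/2}L^2)$ with training error at most $\varepsilon$. The number of calls is*
$$O\left(\frac L\gamma+\frac{L^2}{\gamma\ln(1+M^2\sqrt\gamma)}\right).$$

## 4. A LOWER BOUND FOR ALL BOOSTING ALGORITHMS

We construct a weak learner against which every booster is limited to moves like those of Section 3. Let $\gamma\le1/800$ and put
$$n=\lfloor(200\gamma)^{-1/2}\rfloor\ge2,\qquad\rho=1/n,\qquad\ell=\tanh^{-1}\rho .$$
Then $\gamma\le\rho^2/200$, $\ell=\Theta(\sqrt\gamma)$ and $\ell<1$. To answer $s$ calls, we use a training set with $(2n)^s$ examples of each label.

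A *cell* is a maximal set of examples on which all predicates returned so far are constant. Every cell will have log-odds exactly $2\ell i$ for an integer $i$, which in this section we call its bucket. Given a sample $W$, the weak learner defines $h$ on each cell in one of three ways. Here "heavy" refers to $W$, and ties are broken arbitrarily.

- *Keep.* The predicate is constant on the cell.
- *Halve.* It is true on exactly the heavier half of the positive examples, and false on exactly the heavier half of the negative examples.
- *Tilt.* It is true on exactly the heaviest $(1+\rho)/2$ fraction of the positive examples, and false on exactly the heaviest $(1+\rho)/2$ fraction of the negative examples.

Keeping and halving leave all examples in their bucket. Tilting sends the two parts of a cell in bucket $i$ to buckets $i+1$ and $i-1$. After $t$ calls the number of examples of each label in each cell is a multiple of $(2n)^{s-t}$, so these operations are always possible.

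Let $x$ be the log-odds of $W$. Call bucket $i$ *aligned* with $W$ if
$$|2\ell i+\ln(u/v)-x|<\ell\quad\text{for some }u,v\in\{1,\dots,M\}.$$

**Lemma 4.1.** *Every $M$-sample has a $\gamma$-split that tilts all cells in some set of aligned buckets of equal parity, possibly empty, and keeps or halves every other cell.*

*Proof.* Let $P$ and $Q$ be the weights of $W$ on the positive and negative examples, each normalized to total $1$. Let $P_c$ and $Q_c$ be their totals on cell $c$. Regard $h$ as $\pm1$-valued and call $\mathbb E_Ph-\mathbb E_Qh$ its *gap*. By Lemma 2.1, a gap of $\rho/5$ suffices. The gap is a sum of contributions from the cells.

Let $u_c$ and $v_c$ be integer medians of $W$ on the positive and negative examples of $c$. Let $\bar P_c$ and $\bar Q_c$ be the totals obtained by replacing each weight by its median, with the normalization unchanged. The weight of the heavier half minus the weight of the lighter half is the sum of absolute deviations from the median. So halving every cell gives a gap
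$$G_1\ge\sum_c\big(|P_c-\bar P_c|+|Q_c-\bar Q_c|\big).$$
Keeping every cell, with the better constant on each, gives the gap $G_2=\sum_c|P_c-Q_c|$. If either gap is at least $\rho/5$ we are done, so assume both are smaller.

Suppose $c$ lies in an unaligned bucket. Then either one of $\bar P_c,\bar Q_c$ is zero, or $|\ln(\bar P_c/\bar Q_c)|\ge\ell$. In both cases
$$|\bar P_c-\bar Q_c|\ge\tanh(\ell/2)\,(\bar P_c+\bar Q_c)\ge\frac\rho2(\bar P_c+\bar Q_c).$$
Since $\sum_c|\bar P_c-\bar Q_c|\le G_1+G_2$, the unaligned cells satisfy
$$\sum(P_c+Q_c)\le G_1+\frac2\rho(G_1+G_2)<1.$$
The sum over all cells is $2$, so the aligned buckets of one parity carry at least $1/2$. Tilt their cells and halve the rest. A tilted cell contributes at least $\rho(P_c+Q_c)$ and a halved cell at least $0$. The gap is at least $\rho/2$. ∎

Our weak learner always returns such a split. It can affect only a few buckets in each call.

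**Lemma 4.2.** *At most $6\ell^{-1}\ln(1+\ell M^2)$ buckets are aligned with any $M$-sample.*

*Proof.* Let $t=\ln(1+\ell M^2)$. The pairs with $|\ln(u/v)|\le t$ account for at most $t/\ell+2$ buckets. Every other pair has a coordinate below $Me^{-t}$ and accounts for at most one bucket. The number of such pairs is at most $2M^2/(1+\ell M^2)\le2t/\ell$. Finally $t/\ell\ge\ln(1+\ell)/\ell\ge2/3$, so $2\le3t/\ell$. ∎

It remains to show that many buckets must be tilted. This is a relative of the mass movement problem of Paterson et al. [PPT+09], where spreading mass over distance $d$ takes order $d^3$ moves. We need to control exponentially small tails, so we use an energy of logarithms.

**Lemma 4.3.** *Suppose that $s$ calls tilt $N$ buckets in all, counted with repetition. Suppose some classifier using the returned predicates has error at most $\varepsilon\le1/8$. Then, with $L'=\ln(1/(2\varepsilon))$,*
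$$N\ge\frac{L'^2}{10\ell^3}\qquad\text{and}\qquad s\ge\frac{L'}{2\ell^2}.$$

*Proof.* Let $z_i$ be the total index of the cells in bucket $i$, and define
$$R_j=\sum_iz_ie^{-\ell|i-j|},\qquad y_j=-\ln R_j,\qquad f_j=y_j-\ell|j| .$$
Initially $z_0=1$ and every $f_j$ is zero. The least error of a classifier that is constant on cells is $R_0/2$. So at the end $f_0\ge L'>1$. Direct calculation gives, at all times,
$$R_j=\frac{R_{j-1}+R_{j+1}}{2\cosh\ell}+\rho z_j.\tag{1}$$

Buckets tilted in one call have equal parity, so we may treat them one at a time. Tilting bucket $i$ adds $z_i/(2\cosh\ell)$ to each of $z_{i-1}$ and $z_{i+1}$, and then sets $z_i$ to zero. This leaves $R_j$ unchanged for $j\ne i$, and raises $y_i$ by some $d\ge0$. By (1) and the inequality of the means, the new value of $y_i$ satisfies
$$\theta:=y_i-\frac{y_{i-1}+y_{i+1}}2\le\ln\cosh\ell\le\frac{\ell^2}2 .$$

Consider the energy $E=\sum_j\big((y_{j+1}-y_j)^2-\ell^2\big)$. It has finitely many nonzero terms and starts at zero. The tilt changes it by
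$$2\theta^2-2(\theta-d)^2\le2\ell^2d-2d^2 .$$
The increments $d$ add up to the final value of $Y=\sum_jf_j$. By the Cauchy–Schwarz inequality, the final energy is at most $2\ell^2Y-2Y^2/N$. On the other hand, substituting $y_j=\ell|j|+f_j$ and telescoping gives
$$E=\sum_j(f_{j+1}-f_j)^2-4\ell f_0\ge-4\ell f_0 .$$
Hence $Y^2/N\le\ell^2Y+2\ell f_0$.

Since $R_j\le e^{\ell|j|}R_0$, we have $f_j\ge\max(0,f_0-2\ell|j|)$. The right side is convex on each half-line, so its sum is at least its integral. Thus $Y\ge f_0^2/(2\ell)$, and
$$N\ge\frac{Y}{\ell^2+2\ell f_0/Y}\ge\frac{f_0^2}{2\ell^3(1+4/f_0)}\ge\frac{f_0^2}{10\ell^3}.$$

For the second bound, note that after a call every $R_j$ is at least the previous value of $(R_{j-1}+R_{j+1})/(2\cosh\ell)$. This follows from (1), because the neighbors of a tilted bucket are not tilted. Let $X_s$ be the position of a simple random walk after $s$ steps. Induction and Jensen's inequality give
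$$R_0\ge(\cosh\ell)^{-s}\,\mathbb E\,e^{-\ell|X_s|}\ge e^{-s\ell^2/2-\ell\sqrt s}.$$
So $f_0\le s\ell^2/2+\ell\sqrt s\le s\ell^2+1/2$, and $s\ge f_0/(2\ell^2)$. ∎

Lemmas 4.1 and 4.2 give $N\le6s\ell^{-1}\ln(1+\ell M^2)$. Together with Lemma 4.3 and $\ell=\Theta(\sqrt\gamma)$, this shows that Theorem 3.3 is optimal.

**Theorem 4.4.** *Let $\gamma\le1/800$, $\varepsilon\le1/8$ and $M\ge1$. For every $s$ there are a training set and a $(\gamma,M)$-weak learner with the following property. If any sequence of $s$ calls returns predicates from which some classifier attains training error at most $\varepsilon$, then*
$$s=\Omega\left(\frac L\gamma+\frac{L^2}{\gamma\ln(1+M^2\sqrt\gamma)}\right).$$

The statement covers every sequence of calls, so it also applies to randomized boosters.

## 5. LOWER BOUNDS FOR A FIXED CLASS OF PREDICATES

The weak learner of Section 4 may withhold better predicates. We now give classes from which no small classifier can be built by any method.

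### 5.1. Arbitrary Classifiers

The construction adapts the idea behind Schreier's example [Sch30], a sequence whose weighted averages can be small although its unweighted averages are not.

Fix positive integers $g,r,n$ and let $K=4M$. The positive examples form groups $0,\dots,r-1$. Group $i$ has $gK^i$ examples, each of *cost* $1/(gK^i)$, so each group has total cost $1$. For each positive example $x$ and each $n$-element set $z\subseteq\{1,\dots,8n\}$, there is a negative example $(x,z)$.

The class $\mathscr H$ has two kinds of predicates. For every set $A$ of positive examples, $h_A$ is true on $x$ and on $(x,z)$ exactly when $x\in A$. For every $A$ of cost at most $2/g$ and every $t\in\{1,\dots,8n\}$, the predicate $h_{A,t}$ agrees with $h_A$, except that it is false on $(x,z)$ whenever $t\notin z$.

**Lemma 5.1.** *This class satisfies the $(1/(72g),M)$-hypothesis. Every classifier with zero training error uses at least $gnr/2$ of its predicates.*

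*Proof.* Let an $M$-sample have total positive weight $T$. Let $i$ be least such that groups $0,\dots,i$ carry more than $T/2$. These groups have at most $2gK^i$ examples, so $T<4MgK^i=gK^{i+1}$. The examples of nonzero weight in groups after $i$ therefore have total cost at most $1$.

So the examples of nonzero weight in groups $i$ onward carry weight at least $T/2$ and have cost at most $2$. Each costs at most $1/g$, so they can be divided greedily into at most $2g+1$ sets of cost at most $2/g$. One such set $A$ carries a fraction $p\ge1/(6g)$ of the positive weight.

Let $h_A$ be true on a fraction $q$ of the negative weight. If $q\ge2p$, then $h_A$ is a $(p/12)$-split by Lemma 2.1. Otherwise, by averaging over $t$, some $h_{A,t}$ is true on at most a fraction $q/8<p/4$ of the negative weight, and it is a $(p/8)$-split. This proves the first claim.

Suppose a classifier uses at most $n$ predicates $h_{A,t}$ with $x\in A$. Take a set $z$ containing all their indices $t$. The classifier cannot distinguish $x$ from $(x,z)$. Zero error therefore requires the sets $A$ to cover every positive example more than $n$ times. Their costs add up to at least $nr$, and each is at most $2/g$. ∎

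The training set has at most $gK^r2^{8n}$ examples. Take $g=\lfloor1/(72\gamma)\rfloor$, and take the largest $n$ and $r$ with $2^{8n}\le\varepsilon^{-1/3}$ and $K^r\le\varepsilon^{-1/3}$. In the range below we have $n,r\ge1$ and $|S|<1/\varepsilon$, so error at most $\varepsilon$ means zero error.

**Theorem 5.2.** *Let $\gamma\le1/72$ and $\varepsilon\le(\gamma/(256M))^3$. There are a training set and a class satisfying the $(\gamma,M)$-hypothesis for which every classifier of training error at most $\varepsilon$ uses $\Omega\big(L^2/(\gamma\ln(4M))\big)$ predicates.*

In particular, the square root in the bound of [MM02] cannot be improved under their hypothesis, even if a program may test a predicate many times along a path.

### 5.2. Forests

Fix $D\ge2$ and let $r=4D^2$. Call an $r\times r$ Boolean matrix *positive* if it has a row of ones, and *negative* if it has a column of zeros. No matrix is both. This is the promise underlying symmetric alternation [RS98]. The *group* $c(Z)$ of such a matrix is the number of its first such row or column. A polynomial *separates* a set of these matrices if it is positive on exactly the positive ones.

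The next proof uses symmetrization [MP69] in the manner of Beigel [Bei94]. It relies on the following inequality of Ehlich and Zeller and of Rivlin and Cheney, in the form given in [NS94]: if a real polynomial $p$ satisfies $|p(j)|\le1$ for $j=0,\dots,r$, and $|p'|\ge1$ somewhere in $[0,r]$, then $\deg p\ge\sqrt{r/3}$.

**Lemma 5.3.** *There is a set $\mathcal Z$ of at most $N=(r^2+1)^D+1$ positive and negative matrices that no polynomial of degree at most $D$ separates.*

*Proof.* Suppose that $F$ has degree at most $D$ and separates all positive and negative matrices. Let $Z$ maximize $|F|$ among them, and scale so that $|F(Z)|=1$. For $U\subseteq\{1,\dots,r\}$, form $Z^U$ as follows. If $Z$ is negative, overwrite the rows in $U$ by ones. If $Z$ is positive, overwrite the columns in $U$ by zeros.

For nonempty $U$, the label of $Z^U$ is opposite to that of $Z$. The entries of $Z^U$ are affine in the indicator vector of $U$. So the average of $F(Z^U)$ over $|U|=j$ is a polynomial $p(j)$ of degree at most $D$. It satisfies $|p(j)|\le1$ and $|p(1)-p(0)|\ge1$. This forces $D\ge\sqrt{r/3}$, a contradiction.

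Each matrix imposes a convex condition on the multilinear polynomials of degree at most $D$, which form a space of dimension at most $N-1$. By Helly's theorem, some set of at most $N$ conditions is already inconsistent. ∎

We pass from degree to size by a random restriction, as do Krause and Pudlák [KP97]. A *mask* $\pi$ assigns to each matrix position $e$ a pair $(t_e,b_e)\in\{1,2,3,4\}\times\{0,1\}$. Let $\Pi$ be an indexed family of masks in which these pairs are uniform and $(D+1)$-wise independent. Polynomials of degree at most $D$ over a field of characteristic two give such a family with $|\Pi|\le(2r^2)^{D+1}$. Put
$$M=2^D,\qquad K=80MN^22^D,\qquad T_i=20MN|\Pi|K^i .$$

The examples are the triples $(Z,\pi,u)$ with $Z\in\mathcal Z$, $\pi\in\Pi$ and $1\le u\le K^{c(Z)}$. Each has the label and group of $Z$. Thus $\ln|S|=O(D^3\ln D)$. Let $\phi_{e,t}(Z,\pi,u)$ equal $b_e$ if $t=t_e$, and $Z_e$ otherwise.

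A predicate of $\mathscr H$ is obtained from some $\phi_{(i,j),t}$ by *correcting* it, that is, setting it to the true label. We may correct at most $T_i$ positive examples of groups above $i$, and at most $T_j$ negative examples of groups above $j$.

**Lemma 5.4.** *This class satisfies the $(1/12,2^D)$-hypothesis. Every forest over it with zero training error has more than $\frac12(8/7)^D$ nodes.*

*Proof.* Let an $M$-sample have total positive weight $T$, and let $i\ge1$ be least with $T\le T_i$. Then $i\le r$. The groups below $i$ carry less than $T/20$ of the positive weight: there are none if $i=1$, and otherwise they carry at most $T_{i-1}/20$. Choose $j$ in the same way for the negative weight.

At most $T_i$ positive and $T_j$ negative examples have nonzero weight. So we may correct $\phi_{(i,j),t}$ on all of them that lie above group $i$ or $j$, respectively. Each positive example of group $i$ and each negative example of group $j$ is already classified correctly for at least three of the four values of $t$. For some $t$, therefore, $p-q\ge2\cdot\frac{19}{20}\cdot\frac34-1=0.425$. Lemma 2.1 gives the first claim.

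Now suppose a forest of size $s\le\frac12(8/7)^D$ has zero error. Choose $\pi\in\Pi$ at random, and for each $Z\in\mathcal Z$ choose a random example $x_Z=(Z,\pi,u_Z)$. Each predicate corrects at most $T_{c(Z)-1}$ of the $|\Pi|K^{c(Z)}$ equally likely values of $x_Z$. The probability that some predicate of the forest corrects some $x_Z$ is thus at most $sN\cdot20MN/K\le1/4$.

Each leaf corresponds to a conjunction of tests. Replace each predicate in it by the underlying $\phi_{e,t}$. The mask forces any given test to fail with probability $1/8$. So a conjunction involving more than $D$ matrix positions survives with probability at most $(7/8)^{D+1}$. With probability more than $1/2$, none survives.

Fix a choice for which no $x_Z$ is corrected and no such conjunction survives. The vote of the forest on $x_Z$ is then a polynomial of degree at most $D$ in $Z$. It separates $\mathcal Z$, contrary to Lemma 5.3. ∎

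Applying Theorem 3.3 with $M=1$ and $\varepsilon=1/(2|S|)$ completes the separation.

**Theorem 5.5.** *For every $D\ge2$ there are a training set and a class satisfying the $(1/12,2^D)$-hypothesis with the following property. The algorithm of Section 3, using no weights, builds a branching program of size $O(D^6\ln^2D)$ with zero training error. Every forest with zero training error has size $2^{\Omega(D)}$.*

## 6. SUMMARY AND OPEN PROBLEMS

We have determined, up to constant factors, how many calls boosting requires when weights are integers of size at most $M$. One greedy branching program algorithm is optimal throughout the range. Without weights the number of calls exceeds that of AdaBoost by a factor $\Theta(\gamma^{-1/2}\ln(1/\varepsilon))$, which is the number of buckets in the program. Weights remove this factor by letting one call serve many buckets.

Three questions remain. For a fixed class and $M=1$, we have placed the number of predicates needed between $\gamma^{-1}L^2$ and $\gamma^{-3/2}L^2$. We do not know whether a learner that searches the whole class can beat Theorem 4.4.

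Under the same hypothesis, Lemma 5.4 shows that forests of size $s$ cannot guarantee error below $\exp(-O(\ln^3s\,\ln\ln s))$. Single trees guarantee $s^{-\Omega(\gamma)}$ [KM99]. The exact rate for forests is open.

Finally, our weak learner uses the freedom to split cells arbitrarily. It would be useful to know the number of calls as a joint function of $M$ and the VC dimension of the class.
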